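# Exact Stability Limits of Wireless Human-Machine Collaboration with a Reactive Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In wireless human-machine collaboration (WHMC), a machine and a human operator control one plant over lossy links. The existing stability analysis describes the operator's lag by a Markov chain that is independent of the links. An operator who watches the plant, however, may speed up or slow down after packet losses and still produce a lag record with exactly the same Markov law. We ask how much such reactions can help or harm, and we determine both limits exactly. For an explicit function of one real variable, the worst growth rate of the expected cost is its infimum on $(1,\infty)$, and the best is its supremum on $(-\infty,1)$. Both limits are approached by causal, time-invariant operators whose memory is one real number and a finite label. Apart from three degenerate cases, both differ from the rate under independence. For gains close to one, independence adds the variances due to the links and the lags, whereas the extremal operators add or subtract the standard deviations. In a case study, reactions eliminate the guaranteed stability region of one lag model and reverse the ranking of three.

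## I. Introduction

Industry 5.0 places people inside feedback loops that run over wireless networks. Pang et al. [1] proposed a tractable model of such systems. A fast machine loop and a slow human loop act on one plant, and four Lyapunov gains summarize the control policies. The operator enters through a Markov chain of control lags. In the experiment of [1], this chain is estimated from a person watching a cart-pole.

Such a person need not behave independently of what is on the screen. Reaction times depend on preceding outcomes, a classical example being slowing after errors [2]. Packet losses move the plant, so they can affect later lags. A lag record cannot reveal this dependence, however long it is. This paper determines what the lag law alone implies about stability.

### A. Related Work

*1) WHMC stability:* The cycle-cost analysis of [1] takes lags and links to be independent. Among three lag models with a common stationary distribution, it finds frequent alternation most favorable and persistence least favorable. Under independence, the exact growth rate is given by a Perron root, as in Markov jump systems [3]. The overview [4] lists the fundamental limits of WHMC among the open challenges.

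*2) Dependent impairments:* Cetinkaya, Ishii and Hayakawa [5] give almost sure stability conditions when an attacker reacts to random losses. They constrain the frequency of attacks, whereas we fix the whole law of the lag sequence and study the expected cost. Hölder's inequality is a standard upper bound under unknown dependence, for instance in network calculus [6]. Our main task is to show that causal behavior approaches this bound and its reverse.

*3) Couplings with prescribed marginals:* The closest mathematical results are those of Yu and Tan [7] and Yu [8]. They find the optimal exponents of excess-cost probabilities over all couplings of two i.i.d. sequences. Those couplings may use the future and may depend on the horizon. Our problem is one of causal transport [9], with a Markov marginal and a multiplicative cost. In addition, each lag determines how many link outcomes occur before the next decision. Dynamic programming handles the smaller class of bicausal couplings [10], and causal transport has been reformulated through filtering [11]. We know of no earlier formula for the growth rates considered here.

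*4) Origins of the method:* Mu, Pomatto, Strack and Tamuz [12] turn inequalities between cumulant generating functions into stochastic dominance by adding wide Gaussian-like noise. Lemma 3 adapts their idea to increments that depend on the level of the noise. Keeping a memory variable independent of past outputs through quantile maps is an idea from posterior matching [13].

### B. Motivation

Suppose that the link statistics, the Lyapunov gains and the law of the lag sequence are all known exactly. Three questions remain.

1. When is the system stable for every operator with that lag law?
2. When is it stable for at least one such operator?
3. Is a more regular lag sequence still better once the operator reacts?

### C. Contributions

1. **Exact limits.** Theorem 1 gives the largest and smallest growth rates over all causal operators with a prescribed Markov lag law. Each requires only a one-dimensional optimization.
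2. **Extremal operators.** One construction approaches both limits and preserves the lag law exactly over the infinite horizon.
3. **Structure of the stability regions.** We characterize when reactions matter and quantify their effect for gains close to one. We also show that a persistent random lag can stabilize a system that neither an alternating nor a constant lag with the same mean can.

**Outline.** Section II describes the system, Section III states the results, and Section IV gives a case study. Section V concludes. The main proofs are in the appendices.

**Notations.** The spectral radius is $\rho(\cdot)$, and logarithms are natural. For a positive random variable $Y$, let $\|Y\|_q=(\mathbb E Y^q)^{1/q}$ for $q\neq0$ and $\|Y\|_0=\exp\mathbb E\log Y$. Put $K_q(X)=\log\|e^X\|_q$, which is nondecreasing in $q$. For $q\neq1$, let $q'=q/(q-1)$. For positive $X$ and $Y$, Hölder's inequality and its reverse read

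$$
\mathbb E[XY]\le\|X\|_{q'}\|Y\|_q\ \ (q>1),\qquad \mathbb E[XY]\ge\|X\|_{q'}\|Y\|_q\ \ (q<1,\ q\ne0). \tag{1}
$$

## II. WHMC System

### A. Control System Dynamics

Following [1], the plant is

$$
\mathbf x(t+1)=f(\mathbf x(t),\mathbf u_H(t),\mathbf u_M(t),\mathbf w(t)),
$$

with human input $\mathbf u_H$, machine input $\mathbf u_M$ and disturbance $\mathbf w$. The initial state is deterministic. An input is zero in any slot in which its loop is open.

**Assumption 1 (Lyapunov-like function gains [1]).** A fixed cost function $V\ge0$ satisfies $V(\mathbf x(t+1))\le g(t)V(\mathbf x(t))$. The slot gain $g(t)$ is $\alpha_{HM}$ if both loops are closed, $\alpha_M$ if only the machine loop is closed, $\alpha_H$ if only the human loop is closed, and $\alpha$ otherwise. We take all four gains to be positive.

### B. Wireless Control Loops

*1) Machine control loops:* In each slot, the machine loop is open with probability $\bar p_M$.

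*2) Human control loops:* We divide time into *rounds*. A round begins when the operator has decoded a sensor packet, and round 1 begins at $t=0$. Round $k$ has three parts:

- a control lag of $\tau_k$ slots, where $\tau_k$ lies in a finite set $\mathcal S$ of positive integers;
- one human-actuator (HA) slot, which closes the human loop with probability $1-\bar p_H$;
- a sensor-human (SH) period of $\tau_{SH}$ slots, which delivers the next packet.

The SH link uses hybrid automatic repeat request (HARQ) in batches of at most $N$ attempts. Let $\Theta(r)$ be the probability that the first $r$ attempts of a batch fail, with $\Theta(0)=1$ and $\Theta(N)<1$. For $s>0$,

$$
W(s)\triangleq\mathbb E[s^{\tau_{SH}}]=\frac{\sum_{r=1}^N(\Theta(r-1)-\Theta(r))s^r}{1-\Theta(N)s^N} \tag{2}
$$

if $\Theta(N)s^N<1$, and $W(s)=\infty$ otherwise. This covers the three HARQ schemes of [1].

Fading is independent across links and slots. Thus the machine outcomes, HA outcomes and SH delays are mutually independent. Each is also independent of everything preceding its slot or period, including the operator's random choices.

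### C. Operator Model

**Definition 1 (Consistent operator).** An *operator* is a possibly randomized rule that decides, after each lag slot, whether the lag has ended. It may use everything that has happened so far. Let $\mathbf M$ be an irreducible transition matrix on $\mathcal S$, with stationary distribution $\mathbf v$. The operator is *consistent* if $(\tau_k)_{k\ge1}$ has the law of the stationary Markov chain with matrix $\mathbf M$.

The operator of [1] draws this chain independently of the links, and we call it *oblivious*. No test on the lag record can distinguish two consistent operators.

## III. Stability Analysis

### A. Stochastic Control Loop Analysis

*1) Gain of a round:* Let $G_k$ be the product of the slot gains in round $k$, and put $\Pi_n=G_1\cdots G_n$. Let $G^{(j)}$ denote the gain of a round whose lag is fixed in advance at $j$. Define

$$
\Omega_p=(1-\bar p_M)\alpha_M^p+\bar p_M\alpha^p,\qquad \Lambda_p=(1-\bar p_M)\alpha_{HM}^p+\bar p_M\alpha_H^p,
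$$

$$
\Gamma_p=\big(\bar p_H\Omega_p+(1-\bar p_H)\Lambda_p\big)W(\Omega_p).
$$

Put $c_j(p)=\log\|G^{(j)}\|_p$. By independence,

$$
c_j(p)=\tfrac1p\log\big(\Omega_p^{\,j}\,\Gamma_p\big),\qquad p\neq0. \tag{3}
$$

We assume $W(\Omega_1)<\infty$, since otherwise $\mathbb EG_1=\infty$ for every operator. By (2), the vector $\mathbf c(p)$ is then finite and analytic on an open interval containing $[0,1]$.

*2) Accumulation along the lag chain:* For $\mathbf y\in\mathbb R^{\mathcal S}$, define

$$
\mathcal P_q(\mathbf y)=\tfrac1q\log\rho\big(\mathbf M\operatorname{diag}(e^{qy_j})\big),\qquad \mathcal P_0(\mathbf y)=\mathbf v^\top\mathbf y .
$$

The Perron root is simple, so $\mathcal P$ is analytic in $(q,\mathbf y)$. There is a vector $\mathbf b$ such that

$$
K_q(y_J+b_J)=\mathcal P_q(\mathbf y)+b_i\quad\text{when }J\text{ has law }[\mathbf M]_{i,\cdot},\quad i\in\mathcal S. \tag{4}
$$

For $q\ne0$, take $(e^{qb_j})$ to be the right Perron vector. For $q=0$, solve $(\mathbf I-\mathbf M)\mathbf b=\mathbf M\mathbf y-(\mathbf v^\top\mathbf y)\mathbf 1$, whose right side is orthogonal to $\mathbf v$. Iterating (4) gives

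$$
K_q\Big(\sum_{k=1}^n y_{\tau_k}\Big)=n\mathcal P_q(\mathbf y)+O(1). \tag{5}
$$

Hence $\mathcal P_q(\mathbf y)$ is nondecreasing in $q$ and in $\mathbf y$, and it lies between $\min_jy_j$ and $\max_jy_j$.

*3) Three growth rates:* Define $\Psi(p,q)=\mathcal P_q(\mathbf c(p))$. For $pq\ne0$,

$$
\Psi(p,q)=\frac1p\log\Gamma_p+\frac1q\log\rho\Big(\mathbf M\operatorname{diag}\big(\Omega_p^{\,jq/p}\big)_{j\in\mathcal S}\Big). \tag{6}
$$

If $\Gamma_p=\infty$, we set $\Psi(p,q)=\pm\infty$ according to the sign of $p$. The function $\Psi$ is nondecreasing in each argument. Put

$$
\boxed{\ \lambda_-=\sup_{q<1}\Psi(q',q),\qquad \lambda_0=\Psi(1,1),\qquad \lambda_+=\inf_{q>1}\Psi(q',q).\ } \tag{7}
$$

These numbers are finite, and $\lambda_-\le\lambda_0\le\lambda_+$.

### B. Stability Conditions

**Definition 2 (Stabilizing operator).** An operator is *stabilizing* if $\sum_{t\ge0}\mathbb E\prod_{s<t}g(s)<\infty$.

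This implies $\sum_t\mathbb EV(\mathbf x(t))<\infty$ under Assumption 1. The two properties are equivalent for the scalar plant $x(t+1)=g(t)x(t)$ with $x(0)=1$ and $V=|x|$. Definition 2 therefore expresses exactly what the four gains can guarantee for the given $V$.

**Lemma 1.** *Every operator has the following properties.*

*(i) It is stabilizing if and only if $\sum_n\mathbb E\Pi_n<\infty$.*

*(ii) If $p\neq0$ and $\Gamma_p<\infty$, then $\big\|\Pi_n\exp\big(-\sum_{k\le n}c_{\tau_k}(p)\big)\big\|_p=1$.*

*Proof.* See Appendix A. ∎

For the oblivious operator, $\mathbb E\Pi_n=\mathbb E\exp\sum_{k\le n}c_{\tau_k}(1)=e^{n\lambda_0+O(1)}$. It is stabilizing exactly when $\lambda_0<0$. This standard spectral test is our baseline.

*1) Stability condition:* Our main result identifies both extremes.

**Theorem 1.** *Every consistent operator satisfies*

$$
\lambda_-\le\liminf_{n\to\infty}\tfrac1n\log\mathbb E\Pi_n\le\limsup_{n\to\infty}\tfrac1n\log\mathbb E\Pi_n\le\lambda_+ . \tag{8}
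$$

*For every $\varepsilon>0$, one consistent operator has upper limit at most $\lambda_-+\varepsilon$, and another has lower limit at least $\lambda_+-\varepsilon$. These operators are time-invariant, fix each lag at the start of its round, and observe only past round gains. Their memory is one real number and a label from a finite set. Consequently:*

*(i) Every consistent operator is stabilizing if $\lambda_+<0$, and some consistent operator is not if $\lambda_+>0$.*

*(ii) Some consistent operator is stabilizing if $\lambda_-<0$, and none is if $\lambda_->0$.*

*Proof (main ideas).* The bounds (8) follow from Lemma 1 and (1). To approach them, the operator keeps a real variable $Z$ that depends on past gains but is independent of the lag history. This independence keeps the lag law exact. The logarithmic slope of the density of $Z$ varies slowly. Where the density is locally proportional to $e^{-qz}$, the operator uses nearly extremal weights for (1) at exponent $q$. The local rules combine into two stochastic dominance relations, one for choosing the lag and one for updating $Z$. Together they control $\mathbb E[\Pi_ne^{Z_n}]$, and the factor $e^{Z_n}$ has a negligible effect on the rate. See Appendix B for the full proof. ∎

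The bounds allow operators who monitor the links during the lag, while the constructions do not need this ability. Such monitoring therefore changes neither limit.

Harmful reactions can also be hard to detect from joint records of lags and links. Consider an operator who adopts the harmful rule with probability $\delta$ at time zero and is otherwise oblivious. It is consistent and has lower limit at least $\lambda_+-\varepsilon$. Yet its joint law is within total variation distance $\delta$ of the oblivious one.

*2) Stability region:* A *cycle* of $\mathbf M$ is a closed path of transitions with positive probability.

**Corollary 1.** *We have $\lambda_-=\lambda_0=\lambda_+$ if $\Omega_1=1$, or all cycles of $\mathbf M$ have the same mean lag, or the gains $G^{(j)}$ are deterministic. In every other case,*

$$
\lambda_-\le\max\{\Psi(0,1),\Psi(1,0)\}<\lambda_0<\min\{\Psi(2,1),\Psi(1,2)\}\le\lambda_+ . \tag{9}
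$$

*Proof.* See Appendix C. ∎

Thus every nondegenerate point of the boundary $\lambda_0=0$ admits both a stabilizing and a nonstabilizing consistent operator.

*3) Special case:* The limits take a simple form when the gains are close to one. Define

$$
\mu=\mathbf v^\top\mathbf c(0),\qquad \sigma_C^2=\sum_jv_j\operatorname{Var}\log G^{(j)},\qquad \sigma_H^2=\lim_{n\to\infty}\frac1n\operatorname{Var}\sum_{k=1}^nc_{\tau_k}(0).
$$

The last two quantities measure the fluctuation due to the channels and to the human lag.

**Proposition 1.** *Suppose $\sigma_C,\sigma_H>0$, and raise all four gains to the power $\epsilon$. As $\epsilon\downarrow0$, the resulting rates satisfy*

$$
\lambda_0=\epsilon\mu+\frac{\epsilon^2}{2}(\sigma_C^2+\sigma_H^2)+O(\epsilon^3),\qquad
\lambda_\pm=\epsilon\mu+\frac{\epsilon^2}{2}(\sigma_C\pm\sigma_H)^2+O(\epsilon^3).
$$

*Proof.* See Appendix D. ∎

To this order, lag fluctuation always harms the oblivious operator. A helpful operator benefits from it until $\sigma_H=\sigma_C$, where it cancels the channel fluctuation. The substitution also corresponds to replacing $V$ by $V^\epsilon$. Reactions thus affect the stability of a given moment, such as the mean square, but not the mean logarithmic drift $\mu$.

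## IV. Proof of Concept Case Study

### A. Setup

We use the lag models of [1]. The lags are $\mathcal S=\{5,25\}$, and the current lag is repeated with probability $r$. The variable, random and prolonged response models have $r=0.1$, $0.5$ and $0.9$.

Take $\tau_{SH}=1$, $\bar p_H=0.6$, $\alpha=\alpha_M=1.02$ and $\alpha_H=\alpha_{HM}=1.02\beta$. A smaller $\beta>0$ means a more effective human command. With $\kappa=10\log1.02$, formula (6) becomes

$$
\Psi(p,q)=17\log1.02+\frac{\log(0.6+0.4\beta^p)}{p}+\frac1q\log\Big(r\cosh\kappa q+\sqrt{r^2\sinh^2\kappa q+(1-r)^2}\Big). \tag{10}
$$

For the three models, the oblivious operator is stabilizing when $\beta$ is below approximately $0.282$, $0.251$ and $0.090$, respectively. This agrees with the ranking in [1].

We use $\lambda_0$ as the baseline because the cycle condition $\mathbb E[\Omega_1^L]\Lambda_1<1$ of [1] omits correlation between successive cycles. Here $L$ is the time between closed human loops. For $r=0.9$ and $\beta=0.1$, its left side is about $0.876$, although $\lambda_0>0$.

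### B. Loss of the Guaranteed Region

Let $r=0.5$, so that the lags are i.i.d. The weighted arithmetic-geometric mean inequality gives

$$
\cosh s\ge(e^s/1.9)^{0.95}(e^{-s}/0.1)^{0.05}\ge0.6\,e^{0.9s}.
$$

Drop the term $0.4\beta^p$ in (10) and use $1/q'+1/q=1$. For every $\beta>0$,

$$
\lambda_+\ge\log(0.6\cdot1.02^{26})>0.004 .
$$

The oblivious operator is stabilizing for all $\beta\le1/4$. Yet for every $\beta>0$, some operator whose lag record consists of exact fair coin flips is not stabilizing.

### C. Reversal of the Ranking

Let $\beta=0.36$. Any single value $\Psi(q',q)$ with $q<1$ is a lower bound on $\lambda_-$. For an upper bound, split $(-\infty,1)$ at finitely many points. On each piece $[q_1,q_2]$, monotonicity gives $\Psi(q',q)\le\Psi(q_1',q_2)$, where $(-\infty)'=1$. Table I lists the largest of these bounds.

**Table I. Growth rates for $\beta=0.36$**

| Lag model | $\lambda_0$ | Lower bound on $\lambda_-$ | Split points | Upper bound on $\lambda_-$ |
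|---|---|---|---|---|
| Variable | $0.043$ | $\Psi(\frac45,-4)>0.011$ | none | $\lambda_0$ |
| Random | $0.060$ | $\Psi(\frac35,-\frac32)>-0.030$ | $-3,-1,0$ | $\Psi(\frac34,-1)<-0.004$ |
| Prolonged | $0.157$ | $\Psi(0,0)>-0.073$ | $-\frac12,0,\frac15,\frac13,\frac12$ | $\Psi(\frac13,0)<-0.031$ |

The order of the models under $\lambda_-$ is the reverse of their order under $\lambda_0$. No operator with the variable lag law is stabilizing, while some operator with the prolonged law is. A constant lag of 15 slots also fails, with rate $\log(0.744\cdot1.02^{17})\approx0.041$.

## V. Conclusions

We have determined the best and worst growth rates of a WHMC system over all operators with a given Markov lag law. The condition $\lambda_+<0$ guarantees stability without assuming that the operator ignores the plant. The condition $\lambda_->0$ shows that no reaction rule can achieve the guarantee unless the lag law itself changes. The boundary cases $\lambda_\pm=0$ are not decided here, and the analysis uses the memoryless fading of [1]. Where real operators fall between the two limits is an experimental question.

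## Appendix A: Proof of Lemma 1

Let $\mathcal F_k$ be the history at the end of round $k$, including the operator's random choices.

(i) Round $k$ contributes $\mathbb E[\Pi_{k-1}S_k]$ to the sum in Definition 2. Here $S_k\ge1$ is the sum of the partial gain products within the round, starting with the empty product. The lag and the slot gains are bounded, so for a constant $C$,

$$
\mathbb E[S_k\mid\mathcal F_{k-1}]\le C\Big(1+\mathbb E\sum_{l=0}^{\tau_{SH}-1}\Omega_1^l\Big).
$$

The last expectation is at most $\mathbb E\tau_{SH}$ if $\Omega_1\le1$. Otherwise it equals $(W(\Omega_1)-1)/(\Omega_1-1)$. It is finite in both cases, which proves (i).

(ii) During the lag, the running product of $g(t)^p/\Omega_p$ is a martingale starting at one, and $\tau_k$ is a bounded stopping time. The gain over the rest of the round is independent of the past and has $p$th moment $\Gamma_p$. Optional stopping gives

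$$
\mathbb E\big[G_k^p\,\Omega_p^{-\tau_k}\Gamma_p^{-1}\mid\mathcal F_{k-1}\big]=1.
$$

Successive conditioning and (3) prove (ii). ∎

## Appendix B: Proof of Theorem 1

### Step 1: Bounds for every consistent operator

Let $q\notin\{0,1\}$ and $p=q'$. If $\Gamma_p=\infty$, then $\Psi(p,q)$ does not affect (7). Otherwise put $Y_n=\exp\sum_{k\le n}c_{\tau_k}(p)$. Lemma 1 gives $\|\Pi_n/Y_n\|_p=1$. Since $Y_n$ depends only on the lags, consistency and (5) give $\log\|Y_n\|_q=n\Psi(p,q)+O(1)$.

By (1), $\mathbb E\Pi_n\le\|Y_n\|_q$ for $q>1$, and $\mathbb E\Pi_n\ge\|Y_n\|_q$ for $q<1$. The value $q=0$ is covered by continuity of $\Psi$ at the origin. This proves (8).

It remains to construct the operators. We treat two cases together.

- In the *helpful case*, fix $\lambda>\lambda_-$ and let $\prec,\preceq$ mean $<,\le$.
- In the *harmful case*, fix $\lambda<\lambda_+$ and let $\prec,\preceq$ mean $>,\ge$.

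Fix $\varepsilon>0$ and $p_0>1$ with $\Gamma_{p_0}<\infty$. Put $q_0=p_0'$ and $B=\max_jc_j(p_0)$. By Lemma 1, every operator satisfies

$$
\|\Pi_n\|_{p_0}\le e^{nB}. \tag{11}
$$

Choose $A>q_0$ so large that

$$
B+\varepsilon-A\varepsilon/q_0<\lambda. \tag{12}
$$

### Step 2: Weights for one exponent

Let $U$ be uniform on $[0,1]$ and independent of everything else. A *weight* for lag $j$ is a bounded measurable function $\xi_j=\xi_j(G^{(j)},U)$ such that

$$
\mathbb E\big[G^{(j)}e^{\xi_j}\big]=1. \tag{13}
$$

**Lemma 2.** *Let $q\le1$ in the helpful case and $q\in\mathbb R$ in the harmful case. There are weights such that $d_j=-K_q(\xi_j)$ satisfies $\mathcal P_q(\mathbf d)\prec\lambda$.*

*Proof.* Write $G=G^{(j)}$. Any $Y=Y(G,U)$ bounded away from zero and infinity defines a weight by $e^{\xi_j}=Y/\mathbb E[GY]$. For this weight,

$$
d_j=\log\frac{\mathbb E[GY]}{\|Y\|_q}. \tag{14}
$$

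*(a) Helpful case with $q<1$, or harmful case with $q>1$.* Put $p=q'$. Let $\bar G$ be $G$ clipped to $[1/T,T]$ with $T>1$, and take $Y=\bar G^{p-1}$. Then

$$
\mathbb E[GY]\le\mathbb E\bar G^p+\mathbb E[G\mathbf 1_{G>T}]\quad(p<1),\qquad
\mathbb E[GY]\ge\mathbb E\bar G^p-T^{-p}\quad(p>1).
$$

If $q\ne0$, then $\|Y\|_q=(\mathbb E\bar G^p)^{1/q}$. As $T\to\infty$, we have $\mathbb E\bar G^p\to\mathbb EG^p\in(0,\infty]$, by monotone convergence on $\{G^p\ge1\}$ and bounded convergence elsewhere. If $q=0$, then $p=0$ and $\|Y\|_0\to1/\|G\|_0$, because $\log G$ is integrable.

Thus $\limsup_Td_j\le c_j(p)$ in the helpful case, and $\liminf_Td_j\ge c_j(p)$ in the harmful case. By (7), $\Psi(p,q)\prec\lambda$. If $\mathbf c(p)$ is finite, continuity and monotonicity of $\mathcal P_q$ prove the claim for large $T$. Otherwise all entries of $\mathbf c(p)$ are infinite with the same sign, and we use $\min_jd_j\le\mathcal P_q(\mathbf d)\le\max_jd_j$.

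*(b) Harmful case with $q<1$.* Choose $s$ with $\max\{q,0\}<s<1$. Let $Y=T$ if $U<T^{-s}$, and $Y=1$ otherwise. Then $\|Y\|_q\le\|Y\|_s\le2^{1/s}$, while $\mathbb E[GY]\ge T^{1-s}\mathbb EG$. Hence all $d_j$ can be made arbitrarily large.

*(c) Either case with $q=1$.* The law of $G$ is discrete. For an atom $x$, the choice $Y=\mathbf 1_{G=x}+1/T$ makes (14) tend to $\log x$. So $d_j$ can approach $d_j^*$, defined as $\log\operatorname{ess\,inf}G^{(j)}$ in the helpful case and $\log\operatorname{ess\,sup}G^{(j)}$ in the harmful case.

The gains $G^{(j)}$ differ by a bounded number of slot gains. Hence the $d_j^*$ are all infinite or all finite. If they are infinite, the claim follows as in (a). If they are finite, then $d_j^*\preceq c_j(s')$ for all $s\prec1$. Therefore $\mathcal P_s(\mathbf d^*)\le\lambda_-$ for all $s<1$ in the helpful case, and $\mathcal P_s(\mathbf d^*)\ge\lambda_+$ for all $s>1$ in the harmful case. Letting $s\to1$ gives $\mathcal P_1(\mathbf d^*)\prec\lambda$, which suffices. ∎

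### Step 3: A finite family of local schemes

Put $\phi_q(x)=\int_0^xe^{qs}\,ds$. This function is strictly increasing in $x$, and $\mathbb E\phi_q(X)=\phi_q(K_q(X))$ for bounded $X$.

A *scheme* consists of vectors $\mathbf b,\mathbf y\in\mathbb R^{\mathcal S}$ and weights $(\xi_j)$. It is *valid at $q$* if, for all $i,j\in\mathcal S$,

$$
\sum_{l\in\mathcal S}[\mathbf M]_{i,l}\,\phi_q(y_l)\prec\phi_q(b_i+\lambda),\qquad \phi_q(b_j)\prec\mathbb E\phi_q(y_j+\xi_j). \tag{15}
$$

Every $q$ covered by Lemma 2 has a valid scheme. To see this, take the weights and $\mathbf d$ from that lemma, and take $\mathbf b$ from (4) applied to $\mathbf d$. Put

$$
\delta=\tfrac12\big(\lambda-\mathcal P_q(\mathbf d)\big),\qquad y_j=b_j+d_j+\delta.
$$

Then $0\prec\delta$. For $J$ with law $[\mathbf M]_{i,\cdot}$, we have $K_q(y_J)=b_i+\lambda-\delta$. Also $K_q(y_j+\xi_j)=b_j+\delta$. These two identities give (15).

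All variables in (15) are bounded, so each scheme is valid on an open set of $q$. In particular, a scheme valid at $1$ is valid on $[1,1+\eta]$ for some $\eta>0$. Hence every point of the following interval has a valid scheme:

$$
I=[-A,1+\eta]\ \text{ in the helpful case},\qquad I=[-1,A]\ \text{ in the harmful case}.
$$

By compactness, there are finitely many schemes $(\mathbf b^m,\mathbf y^m,\xi^m)$ and a continuous partition of unity $(\chi_m)$ on $I$ such that scheme $m$ is valid on the closed support of $\chi_m$. On these supports, (15) holds with a common positive margin.

### Step 4: From local schemes to stochastic dominance

For $R>0$, let $\gamma(z)$ be the point of $I$ nearest to $z/R$. Define the probability density

$$
\pi(z)\propto\exp\Big(-\int_0^z\gamma(s)\,ds\Big).
$$

It is Gaussian in the middle and has exponential tails, whose rates are the absolute values of the endpoints of $I$. A *seed* is a pair $(Z,\ell)$ with law $\nu$, where $Z$ has density $\pi$ and $\mathbb P[\ell=m\mid Z]=\chi_m(\gamma(Z))$.

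**Lemma 3.** *Let the variables $X^m$ be bounded, independent of the seed, and not dependent on $R$. As $R\to\infty$, uniformly in $z\in\mathbb R$,*

$$
\frac{\mathbb P[Z+X^\ell>z]-\mathbb P[Z>z]}{\pi(z)}=\sum_m\chi_m(\gamma(z))\,\mathbb E\phi_{\gamma(z)}(X^m)+o(1).
$$

*Proof.* With oriented integrals, the left side equals

$$
\sum_m\mathbb E\int_0^{X^m}\frac{\pi(z-s)}{\pi(z)}\,\chi_m(\gamma(z-s))\,ds .
$$

The function $\gamma$ takes values in $I$ and is $1/R$-Lipschitz. Thus $\pi(z-s)/\pi(z)=e^{\gamma(z)s+O(s^2/R)}$. By uniform continuity, $\chi_m(\gamma(z-s))=\chi_m(\gamma(z))+o(1)$. Both estimates are uniform in $z$ and in bounded $s$. ∎

Write $X\preceq_{\rm st}Y$ if $\mathbb P[X>z]\preceq\mathbb P[Y>z]$ for all $z$. Apply Lemma 3 to both sides of each inequality in (15). The common margin lets us fix $R$ so large that, for all $i,j$,

$$
Z+y_J^\ell\ \preceq_{\rm st}\ Z+b_i^\ell+\lambda, \tag{16}
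$$

$$
Z+b_j^\ell\ \preceq_{\rm st}\ Z+y_j^\ell+\xi_j^\ell(G^{(j)},U). \tag{17}
$$

Here $J$ has law $[\mathbf M]_{i,\cdot}$, and $J$, $G^{(j)}$, $U$ and the seed are independent.

### Step 5: The operator

We use the quantile coupling. Suppose $F(\mathsf X)\preceq_{\rm st}H(\mathsf Y)$ for random elements $\mathsf X,\mathsf Y$ of standard Borel spaces. Then a randomized map turns $\mathsf Y$ into a copy of $\mathsf X$ with $F(\mathsf X)\preceq H(\mathsf Y)$ almost surely. Indeed, couple the two real variables through a common uniform quantile, and draw $\mathsf X$ from its conditional law given $F(\mathsf X)$.

Applied to (16) and (17), this gives two families of randomized maps.

*Lag map $i$.* From a seed $(Z,\ell)$ with law $\nu$, it produces a seed $(\tilde Z,\tilde\ell)$ and a lag $J$ with joint law $\nu\otimes[\mathbf M]_{i,\cdot}$, such that

$$
\tilde Z+y_J^{\tilde\ell}\preceq Z+b_i^\ell+\lambda. \tag{18}
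$$

*Update map $j$.* From independent $(\tilde Z,\tilde\ell)\sim\nu$, $G^{(j)}$ and $U$, it produces a seed $(Z,\ell)$ with law $\nu$, such that

$$
Z+b_j^\ell\preceq\tilde Z+y_j^{\tilde\ell}+\xi_j^{\tilde\ell}(G^{(j)},U). \tag{19}
$$

The operator starts with independent $(Z_0,\ell_0)\sim\nu$ and $\tau_0\sim\mathbf v$. In round $k$ it acts as follows, using fresh randomness each time.

1. Before the round, it applies lag map $\tau_{k-1}$ to $(Z_{k-1},\ell_{k-1})$. This gives $(\tilde Z_k,\tilde\ell_k)$ and the lag $\tau_k$.
2. After the round, it draws $U_k$ and applies update map $\tau_k$ to $(\tilde Z_k,\tilde\ell_k)$, $G_k$ and $U_k$. This gives $(Z_k,\ell_k)$.

This rule is causal and time-invariant, and its memory between rounds is $(Z_k,\ell_k,\tau_k)$.

We show by induction that $(Z_k,\ell_k)$ has law $\nu$ given $\tau_0,\dots,\tau_k$. This holds for $k=0$. Suppose it holds for $k-1$. Given $\tau_0,\dots,\tau_{k-1}$, the output of the lag map then has law $\nu\otimes[\mathbf M]_{\tau_{k-1},\cdot}$. So $\tau_k$ has the required conditional law, and $(\tilde Z_k,\tilde\ell_k)$ still has law $\nu$ after conditioning on $\tau_k$.

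The lag is fixed before the round. Hence, given all earlier variables and $\tau_k=j$, the gain $G_k$ has the law of $G^{(j)}$. Given the lag history, the inputs of the update map therefore have the required product law, so its output has law $\nu$. This completes the induction. It also shows that the operator is consistent and that (18) and (19) hold almost surely in every round.

### Step 6: Its growth rate

Put $h_k=Z_k+b^{\ell_k}_{\tau_k}$. Combining (18) and (19) gives

$$
h_k\preceq h_{k-1}+\lambda+\xi^{\tilde\ell_k}_{\tau_k}(G_k,U_k).
$$

Condition on everything up to the choice of $\tau_k$ and $\tilde\ell_k$, and apply (13). This yields

$$
\mathbb E[\Pi_ke^{h_k}]\preceq e^\lambda\,\mathbb E[\Pi_{k-1}e^{h_{k-1}}].
$$

The right endpoint of $I$ exceeds one, so $\mathbb Ee^{Z_0}<\infty$. The differences $h_k-Z_k$ are bounded. Therefore

$$
\mathbb E[\Pi_ne^{Z_n}]\preceq C_1e^{n\lambda} \tag{20}
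$$

for a constant $C_1\in(0,\infty)$. Recall that $Z_n$ has density $\pi$ for every $n$.

In the helpful case, the left tail of $\pi$ has rate $A$. By (1), (11) and (20),

$$
\begin{aligned}
\mathbb E\Pi_n&\le e^{\varepsilon n}\,\mathbb E[\Pi_ne^{Z_n}]+\|\Pi_n\|_{p_0}\,\mathbb P[Z_n<-\varepsilon n]^{1/q_0}\\
&\le C_1e^{n(\lambda+\varepsilon)}+C_2e^{n(B-A\varepsilon/q_0)} .
\end{aligned}
$$

By (12), $\limsup_n\frac1n\log\mathbb E\Pi_n\le\lambda+\varepsilon$.

In the harmful case, the right tail of $\pi$ has rate $A>q_0$. The same three inequalities give

$$
\begin{aligned}
C_1e^{n\lambda}&\le e^{\varepsilon n}\,\mathbb E\Pi_n+\|\Pi_n\|_{p_0}\big(\mathbb E[e^{q_0Z_n}\mathbf 1_{Z_n>\varepsilon n}]\big)^{1/q_0}\\
&\le e^{\varepsilon n}\,\mathbb E\Pi_n+C_2e^{n(B+\varepsilon-A\varepsilon/q_0)} .
\end{aligned}
$$

By (12), $\liminf_n\frac1n\log\mathbb E\Pi_n\ge\lambda-\varepsilon$.

We may take $\varepsilon$ arbitrarily small and $\lambda$ arbitrarily close to the relevant limit. Statements (i) and (ii) now follow from Lemma 1(i). ∎

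*Remark.* The construction also works with the delayed information carried by SH packets. A decoded packet is sampled at the start of its successful HARQ batch. Let $\hat G_k$ be the gain between the sampling instants of the packets that start rounds $k$ and $k+1$, adding a batch before time zero.

The length of a successful batch is independent of the number of failed batches. Hence, for an operator who sees only earlier $\hat G$'s and chooses lag $j$, the next one has the law of $G^{(j)}$. The ratio $\hat G_1\cdots\hat G_n/\Pi_n$ involves at most $2N$ slot gains. Steps 5 and 6 therefore apply with $\hat G_k$ in place of $G_k$. For the scalar plant of Section III-B, $\hat G_k$ is simply the ratio of two successive received samples.

## Appendix C: Proof of Corollary 1

By (3), $c_j(1)=j\log\Omega_1+\log\Gamma_1$. Suppose that $\Omega_1=1$ or that all cycles have the same mean lag. Every path splits into cycles and a remainder of bounded length, so $\sum_{k\le n}c_{\tau_k}(1)$ is deterministic up to a bounded term. Lemma 1(ii) with $p=1$ then gives all consistent operators the same rate. If the $G^{(j)}$ are deterministic, $\Pi_n$ is a function of the lags, and the same conclusion holds. In each case, Theorem 1 gives $\lambda_-=\lambda_+$.

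Now exclude these cases. Each $G^{(j)}$ is a product of $j\ge1$ i.i.d. slot gains and an independent factor whose law does not depend on $j$. If one $G^{(j)}$ were deterministic, all would be. Thus every $c_j(p)$ is strictly increasing where finite, and $\Psi(0,1)<\lambda_0<\Psi(2,1)$.

Next take a cycle of length $l$. Let $a>0$ be the product of its transition probabilities, and let $\bar c$ be the mean of $c_j(1)$ along it. Then

$$
\rho\big(\mathbf M\operatorname{diag}(e^{qc_j(1)})\big)^l\ge a\,e^{ql\bar c},
$$

so $\lim_{q\to-\infty}\Psi(1,q)\le\bar c\le\lim_{q\to\infty}\Psi(1,q)$. Two cycles have different values of $\bar c$. Hence the analytic, nondecreasing function $\Psi(1,\cdot)$ is nonconstant and therefore strictly increasing. This gives $\Psi(1,0)<\lambda_0<\Psi(1,2)$.

Finally, if $q>1$, then both $q$ and $q'$ exceed one, and one of them is at least two. If $q<1$, then both are below one, and one of them is at most zero. Monotonicity of $\Psi$ gives the outer inequalities of (9). ∎

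## Appendix D: Proof of Proposition 1

Raising the gains to the power $\epsilon$ replaces $\Psi(p,q)$ by $\epsilon\Psi(\epsilon p,\epsilon q)$. The second derivative of $q\mathcal P_q(\mathbf y)$ at $q=0$ is the asymptotic variance of $\sum_ky_{\tau_k}$, a standard fact for finite irreducible chains. Also $c_j'(0)=\frac12\operatorname{Var}\log G^{(j)}$. Hence, near the origin,

$$
\Psi(p,q)=\mu+\tfrac12(p\sigma_C^2+q\sigma_H^2)+O(p^2+q^2). \tag{21}
$$

This proves the formula for $\lambda_0$.

Write conjugate exponents as $p=1/\theta$ and $q=1/(1-\theta)$. Then $q>1$ corresponds to $0<\theta<1$, and $q<1$ to $\theta\notin[0,1]$, including $\theta=\infty$. For either sign,

$$
\frac{\sigma_C^2}{\theta}+\frac{\sigma_H^2}{1-\theta}=(\sigma_C\pm\sigma_H)^2+\frac{\big((1-\theta)\sigma_C\mp\theta\sigma_H\big)^2}{\theta(1-\theta)}.
$$

The left side therefore has minimum $(\sigma_C+\sigma_H)^2$ on the first range and maximum $(\sigma_C-\sigma_H)^2$ on the second. These are attained at $\theta_\pm=\sigma_C/(\sigma_C\pm\sigma_H)\notin\{0,1\}$.

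Fix $\delta\in(0,\frac12)$ smaller than the distances from $\theta_\pm$ to $0$ and $1$. Where $|\theta|,|1-\theta|\ge\delta$, the remainder in (21) at $(\epsilon p,\epsilon q)$ is uniformly $O(\epsilon^2)$. Optimizing over this set gives the stated expansions.

For $0<\theta<\delta$, monotonicity gives

$$
\Psi(\epsilon p,\epsilon q)\ge\Psi(\epsilon/\delta,0)=\mu+\tfrac{\epsilon}{2}\sigma_C^2/\delta+O(\epsilon^2).
$$

For $-\delta<\theta<0$, it gives

$$
\Psi(\epsilon p,\epsilon q)\le\Psi(-\epsilon/\delta,\epsilon)=\mu+\tfrac\epsilon2\big(\sigma_H^2-\sigma_C^2/\delta\big)+O(\epsilon^2).
$$

The corresponding bounds near $\theta=1$ follow by exchanging the roles of the two arguments. For small fixed $\delta$ and all small $\epsilon$, these four ranges affect neither extremum. ∎

## References

[1] G. Pang, W. Liu, D. Niyato, D. E. Quevedo, B. Vucetic, and Y. Li, "Wireless human-machine collaboration in Industry 5.0," arXiv:2410.14153, 2024.

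[2] P. M. A. Rabbitt, "Errors and error correction in choice-response tasks," *J. Exp. Psychol.*, vol. 71, 1966.

[3] O. L. V. Costa, M. D. Fragoso, and R. P. Marques, *Discrete-Time Markov Jump Linear Systems*. Springer, 2005.

[4] G. Pang, W. Liu, C. Yue, D. E. Quevedo, K. H. Johansson, B. Vucetic, and Y. Li, "Toward wireless human-machine collaboration in the 6G era," arXiv:2602.22662, 2026.

[5] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Networked control under random and malicious packet losses," arXiv:1606.05245, 2016.

[6] P. Nikolaus and J. Schmitt, "On per-flow delay bounds in tandem queues under (in)dependent arrivals," in *Proc. IFIP Networking*, 2017.

[7] L. Yu and V. Y. F. Tan, "Asymptotic coupling and its applications in information theory," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[8] L. Yu, "Asymptotics for Strassen's optimal transport problem," arXiv:1912.02051, 2019.

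[9] J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko, "Causal transport in discrete time and applications," *SIAM J. Optim.*, vol. 27, 2017.

[10] V. Moulos, "Bicausal optimal transport for Markov chains via dynamic programming," arXiv:2010.06831, 2020.

[11] J. Backhoff, E. Bayraktar, I. Ekren, and A. Zitridis, "Analytical approach to continuous-time causal optimal transport," arXiv:2605.19978, 2026.

[12] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "Monotone additive statistics," arXiv:2102.00618, 2021.

[13] O. Shayevitz and M. Feder, "Optimal feedback communication via posterior matching," *IEEE Trans. Inf. Theory*, vol. 57, 2011.
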